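# Polyhedral Approximation of Relative Pareto Efficient Sets for Many Cones at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a compact convex set $A\subset\mathbb R^m$ is the limit of one sequence of polytopes whose relative Pareto efficient points accumulate only in the closure of those of $A$, for many closed convex pointed cones at once. Such a sequence always exists for all rays, all solid cones and any countable family of further cones together. If $2\le\dim C\le m-1$ and $A$ is the product of a circular cone and a cube, no sequence serves all rotated copies of $C$. For other bodies, where these copies can be served uniformly, the number of vertices required can grow arbitrarily fast. A convex body in $\mathbb R^3$ has a sequence serving all two-dimensional cones exactly when its exposed edges have countably many directions. An example in $\mathbb R^4$ shows that this criterion does not extend to higher dimensions.

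*Key words and phrases.* Relative Pareto efficiency, upper convergence, polytope, exposed face.

## 1. Introduction

A basic question of vector optimization is whether efficient sets converge when the feasible sets do. Luc, Lucchetti and Malivert [10] treated general sets, and Lucchetti and Miglierina [11] and Miglierina and Molho [12] treated convex ones. When the ordering cone is solid, that is, has nonempty interior, every limit of weakly efficient points of the approximating sets is weakly efficient. Polyhedral approximations are of special interest, since algorithms for convex problems produce them (see, e.g., [1]).

For cones with empty interior, weak efficiency is replaced by relative Pareto efficiency [6], whose stability was studied by Tuyen [14]. His upper convergence theorem [14, Theorem 2.6] assumes that $\operatorname{Limsup}C_n^c\subset(\operatorname{ri}C)^c$. This never holds for a fixed cone with empty interior, and [14, Example 2.7] shows that the conclusion can then fail for a sequence of segments. On the other hand, a polyhedron has a closed relative Pareto efficient set for every closed convex pointed cone [14, Theorem 4.8]. This suggests asking whether the assumption on the cones can be dropped when the approximating polytopes are chosen suitably, independently of the cone.

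We show that this can be done for every convex body in $\mathbb R^m$ and all cones of dimension $k$ if and only if $k=1$ or $k=m$. These are the dimensions in which relative efficiency reduces to Pareto efficiency or to weak efficiency. Countably many cones of any dimensions can always be added. In each intermediate dimension, two one-parameter families of congruent cones defeat every sequence of polytopes converging to a suitable body. For these cones the efficient sets of the body are compact and the relative containment property of [14] holds. To our knowledge, this simultaneous approximation problem has not been considered before.

Two lines of work in convex geometry are close to ours. Conical bodies are the classical source of nonclosed efficient sets [2] and of sets without Balashov's $P$-property [3], [4, Example 2.3]. Our first example uses such a body, but with cones for which its efficient sets are closed. Uniform convergence of exposed faces is convergence in the Pliś or Demyanov metric [5, 8]. For cones of codimension one, our problem leads instead to pointwise convergence of exposed faces.

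Section 2 contains the positive result. Section 3 gives the counterexample and a lower bound for the number of vertices. Section 4 treats cones of codimension one and characterizes the bodies in $\mathbb R^3$ for which all such cones can be served. Section 5 shows that the characterization fails in higher dimensions.

## 2. Upper convergence for rays and countable families of cones

A *cone* means a closed convex pointed cone $C\ne\{0\}$ in Euclidean space $\mathbb R^m$, $m\ge2$. A *ray* is a cone of dimension one. A *convex body* is a compact convex set with nonempty interior, and $\mathbb B$ is the closed unit ball. For a nonempty compact convex set $A$ put
$$\operatorname{Min}(A\mid C)=\{z\in A: A\cap(z-C)=\{z\}\},$$
$$\operatorname{ReMin}(A\mid C)=\{z\in A: A\cap(z-\operatorname{ri}C)=\emptyset\}.$$
The first set is contained in the second, and $A\subset\operatorname{Min}(A\mid C)+C$ by compactness.

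We write $\sigma_A$ for the support function and
$$A[\xi]=\{z\in A:\langle\xi,z\rangle=\sigma_A(\xi)\}.$$
For $\xi\neq0$ this is an *exposed face*. It is an *exposed edge* if it has dimension one. Let $e(X,Y)=\sup_{x\in X}d(x,Y)$, and let $h$ be the Hausdorff distance. The notation $A_n\to A$ means $h(A_n,A)\to0$, while $\operatorname{Limsup}$ and $\operatorname{Liminf}$ are the Kuratowski–Painlevé limits. We often use the fact that $A_n\to A$ and $\xi_n\to\xi$ imply $e(A_n[\xi_n],A[\xi])\to0$. Finally, set
$$E_C(P,A)=e\big(\operatorname{ReMin}(P\mid C),\operatorname{ReMin}(A\mid C)\big).$$

**Definition 2.1.** A sequence of polytopes $P_n\to A$ is *faithful for* $C$ if $E_C(P_n,A)\to0$ or, equivalently,
$$\operatorname{Limsup}\operatorname{ReMin}(P_n\mid C)\subset\operatorname{cl}\operatorname{ReMin}(A\mid C).$$

*Remark* 2.2. (a) If $C$ is solid, every sequence $P_n\to A$ is faithful for $C$. See [11, Proposition 3.1] or [14, Corollary 2.8].

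(b) The inclusion $\operatorname{Min}(A\mid C)\subset\operatorname{Liminf}\operatorname{Min}(P_n\mid C)$ is automatic. Indeed, if $x_n\in P_n$ tend to $x\in\operatorname{Min}(A\mid C)$, then points of $\operatorname{Min}(P_n\mid C)\cap(x_n-C)$ can accumulate only at $x$. Hence, for a faithful sequence, $\operatorname{ReMin}(P_n\mid C)$ converges to $\operatorname{cl}\operatorname{ReMin}(A\mid C)$ whenever $\operatorname{Min}(A\mid C)$ is dense in $\operatorname{ReMin}(A\mid C)$. This is the case for rays.

(c) Without that density, lower convergence can fail. Take $C=\mathbb R^2_+$ and let $P_n$ be the segment from $(0,0)$ to $(1/n,1)$. Then $\operatorname{ReMin}(P_n\mid C)=\{(0,0)\}$, whereas the whole limit segment is relatively efficient. Thus [14, Theorem 3.3] needs an additional hypothesis. We do not use it.

Let $C^-$ be the set of vectors $\xi$ that are nonpositive on $C$ and do not vanish identically on $C$. Such vectors are negative on $\operatorname{ri}C$.

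**Lemma 2.3.** *If $\xi\in C^-$, then $A[\xi]\subset\operatorname{ReMin}(A\mid C)$. If $A$ is a polytope, these faces cover $\operatorname{ReMin}(A\mid C)$.*

*Proof.* The first assertion is immediate. By [13, Theorem 20.2], a nonempty polyhedron that misses the relative interior of a nonempty convex set can be separated from that set by a hyperplane not containing the latter. Apply this to $A$ and $z-C$. □

**Theorem 2.4.** *Let $A$ be a nonempty compact convex set, let $C_1,\dots,C_M$ be cones, and let $\varepsilon>0$. There is a polytope $P$ with $h(P,A)\le\varepsilon$ such that $E_C(P,A)\le\varepsilon$ whenever $C$ is a ray or one of $C_1,\dots,C_M$.*

*Proof.* Since $\operatorname{ReMin}(A+\delta\mathbb B\mid C)\subset\operatorname{ReMin}(A\mid C)+\delta\mathbb B$, it suffices to treat $A+\delta\mathbb B$. We may therefore assume that $A$ is a smooth convex body with $0\in\operatorname{int}A$. Put
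$$A^\circ=\{\xi:\sigma_A(\xi)\le1\},\qquad S=\{\xi:\sigma_A(\xi)=1\}.$$
By smoothness, for each $z\in A$ at most one $\xi\in A^\circ$ satisfies $\langle\xi,z\rangle=1$.

Cover $A$ by compact sets $X_{M+1},\dots,X_N\subset A$ of diameter at most $\varepsilon$. Define the compact sets
$$S_i=S\cap C_i^\perp\quad(i\le M),\qquad S_i=\{\xi\in S:A[\xi]\cap X_i\ne\emptyset\}\quad(i>M).$$
For $I\subset\{1,\dots,N\}$ put $S_I=\bigcap_{i\in I}S_i$, with $S_\emptyset=S$. We shall cut $A$ by hyperplanes with normals in $S_I$, cutting deeper when $I$ is larger.

*Choice of the depths.* Take $\eta_N\in(0,1)$ with $h((1-\eta_N)A,A)\le\varepsilon$. For $j=N-1,\dots,0$ we choose $\eta_j\in(0,\eta_{j+1}]$ with the following property. Suppose that $|I|=j$, $i\notin I$, $z\in A$, $\zeta\in S_I$ and
$$\langle\zeta,z\rangle\ge1-\eta_j,\qquad \langle\zeta',z\rangle\le1-\tfrac12\eta_{j+1}\quad\text{for all }\zeta'\in S_{I\cup\{i\}}.\tag{2.1}$$
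Then:

(a) if $i>M$, then $z\notin X_i$;

(b) if $i\le M$ and some $\xi\in A^\circ$, nonpositive on $C_i$, satisfies $\langle\xi,z\rangle\ge1-\eta_j$, then $d(z,\operatorname{ReMin}(A\mid C_i))<\varepsilon$.

Suppose that no such $\eta_j$ exists. Take violating data for a sequence of values of $\eta_j$ tending to zero, and pass to a convergent subsequence with $I$ and $i$ fixed. The limit data satisfy $\langle\zeta,z\rangle=1$ and the second condition in (2.1). Hence $\zeta\notin S_i$. If $i>M$, this contradicts $z\in X_i\cap A[\zeta]$. If $i\le M$, smoothness gives $\xi=\zeta$, so $\zeta\in C_i^-$. Then $z\in\operatorname{ReMin}(A\mid C_i)$, although its distance from this set is at least $\varepsilon$. Thus $\eta_j$ exists.

*The polytope.* Let $A\subset R\mathbb B$. Choose a finite $\eta_0/(2R)$-net $\Xi_I\subset S_I$ for every $I$, and put
$$P=\{z:\langle\zeta,z\rangle\le1-\eta_{|I|}\text{ for all }I\text{ and all }\zeta\in\Xi_I\}.$$
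For $z\in P\cap A$ and $\zeta'\in S_I$ we have $\langle\zeta',z\rangle\le1-\eta_{|I|}/2$. Taking $I=\emptyset$ shows that $P$ misses the boundary of $A$. As $P$ is convex and contains $(1-\eta_N)A$, we obtain $(1-\eta_N)A\subset P\subset A$. Moreover, if the constraint $(I,\zeta)$ is active at $z\in P$, then (2.1) holds with $j=|I|$ for every $i\notin I$.

*Rays.* Let $C=\mathbb R_+c$ and $z\in\operatorname{ReMin}(P\mid C)$. Some constraint $(I,\zeta)$ active at $z$ has $\langle\zeta,c\rangle<0$. Choose $i>M$ with $z\in X_i$. By (a), $i\in I$. Hence $X_i$ meets $A[\zeta]\subset\operatorname{ReMin}(A\mid C)$, as required.

*The cones $C_i$.* Let $z\in\operatorname{ReMin}(P\mid C_i)$. By Lemma 2.3, some element of $C_i^-$ is a positive combination of the normals of constraints $(I,\zeta)$ active at $z$. The terms with $i\in I$ vanish on $C_i$. Deleting them and rescaling, we obtain a convex combination $\xi\in A^\circ\cap C_i^-$ of the remaining normals. Among the remaining constraints choose one with $j=|I|$ largest. Then $\langle\xi,z\rangle\ge1-\eta_j$, and (b) completes the proof. □

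Taking $\varepsilon=1/n$ and the first $n$ cones of a list, and using Remark 2.2(a), gives the following.

**Corollary 2.5.** *For every nonempty compact convex set $A$ and every countable family of cones, there is a sequence of polytopes $P_n\to A$ that is faithful for all rays, all solid cones and all cones of the family.*

## 3. Lower bounds for cones of intermediate dimension

In this section $m\ge3$, and $C$ is any cone of dimension $k$ with $2\le k\le m-1$. There are a unit vector $c_0$ and a number $\beta>0$ such that
$$(c_0+\beta\mathbb B)\cap\operatorname{span}C\subset\operatorname{ri}C,\qquad c_0\in\operatorname{ri}C,\qquad\langle c_0,c\rangle>0\quad(c\in C\setminus\{0\}).\tag{3.1}$$
Indeed, within $\operatorname{span}C$ the interiors of $C$ and of its dual cone meet. Otherwise a nonzero separating vector would belong to the dual cone and be nonpositive on it.

Write $\mathbb R^m=\mathbb R^3\times\mathbb R^{m-3}$, and let $\operatorname{pr}$ be the projection onto $\mathbb R^3$. For orthonormal $\xi,v\in\mathbb R^3$ put
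$$L_\xi=\xi^\perp\times\mathbb R^{k-2}\times\{0\}^{m-k-1}.$$
Let $C(\xi,v)$ be the image of $C$ under a rotation taking $\operatorname{span}C$ to $L_\xi$ and $c_0$ to $(-v,0)$.

**Lemma 3.1.** *Let $B\subset\mathbb R^3$ be a convex body with diameter $D$ and minimal width $w$. Put $K=1+2D/w$ and $A=B\times[-1,1]^{m-3}$.*

(i) *If $P$ is a polytope with $(\operatorname{pr}P)[\xi]=\{x\}$, then for all $y\in B[\xi]$ and $s\ge0$,*
$$\beta s\le\|y-x-sv\|+K\max\{h(P,A),E_{C(\xi,v)}(P,A)\}.$$

(ii) *Suppose that $B[\xi]$ is a segment of length $\lambda>0$ parallel to $v$. If $P_n\to A$ are polytopes and every $(\operatorname{pr}P_n)[\xi]$ is a singleton, then*
$$\liminf_{n\to\infty}\max_\pm E_{C(\xi,\pm v)}(P_n,A)\ge\frac{\beta\lambda}{2K}.$$

*Proof.* (i) Assume $s>0$, put $C'=C(\xi,v)$, and let $\varepsilon$ exceed the maximum in the statement. Choose $z\in P$ with $\operatorname{pr}z=x$. If $c\in C'$ and $z-c\in P$, then $x-\operatorname{pr}c\in(\operatorname{pr}P)[\xi]$. Thus $\operatorname{pr}c=0$, and (3.1) gives $c=0$. Hence $z\in\operatorname{Min}(P\mid C')$, and there is $(a,b)\in\operatorname{ReMin}(A\mid C')$ with $\|a-x\|\le\varepsilon$.

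We have $0\le\langle\xi,y-a\rangle\le2\varepsilon$. Moving $y$ toward a point of $B[-\xi]$, we find $a'\in B$ with
$$\langle\xi,a'\rangle=\langle\xi,a\rangle,\qquad\|a'-y\|\le2\varepsilon D/w.$$
The vector $(a-a',0)$ belongs to $L_\xi$. It is not in $\operatorname{ri}C'$, because $(a',b)\in A$. By (3.1),
$$\beta s<\|a'-a-sv\|\le\|y-x-sv\|+K\varepsilon.$$

(ii) Write $(\operatorname{pr}P_n)[\xi]=\{x_n\}$, and let $x_n'$ be the nearest point of $B[\xi]$. Then $\|x_n-x_n'\|\to0$. One endpoint of $B[\xi]$ has the form $x_n'\pm s_nv$ with $s_n\ge\lambda/2$. Apply (i) to this endpoint and the corresponding sign. □

Consider now
$$\Gamma=\{x\in\mathbb R^3:\|(x_1,x_2)\|+x_3\le1,\ x_3\ge0\}.$$
For $t\in[0,2\pi)$ put
$$\xi_t=\tfrac1{\sqrt2}(\cos t,\sin t,1),\qquad v_t=\tfrac1{\sqrt2}(-\cos t,-\sin t,1),\qquad C_t^\pm=C(\xi_t,\pm v_t).$$

Following [14, Definition 4.3], the pair $(A,\operatorname{Min}(A\mid C))$ has the *relative containment property* if every neighborhood $W$ of $0$ admits a neighborhood $V$ of $0$ with
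$$\big[A\setminus(\operatorname{Min}(A\mid C)+W)\big]+(V\cap\operatorname{span}C)\subset\operatorname{Min}(A\mid C)+C.$$

**Theorem 3.2.** *Let $2\le\dim C\le m-1$ and $A=\Gamma\times[-1,1]^{m-3}$.*

(i) *For every sequence of polytopes $P_n\to A$, all but countably many $t$ satisfy*
$$\liminf_{n\to\infty}\max_\pm E_{C_t^\pm}(P_n,A)\ge\beta/8.$$

(ii) *For each $C'=C_t^\pm$, the set $\operatorname{ReMin}(A\mid C')$ is compact and equals $\operatorname{Min}(A\mid C')$, and the relative containment property holds.*

*Proof.* (i) A nonzero vector of $\mathbb R^3$ is orthogonal to $\xi_t$ for at most two values of $t$. Apply this to the differences of vertices of the polytopes $\operatorname{pr}P_n$. Outside a countable set of $t$, all faces $(\operatorname{pr}P_n)[\xi_t]$ are singletons. The face $\Gamma[\xi_t]$ is a segment of length $\sqrt2$ parallel to $v_t$. Since $D=2$ and $w=1$, Lemma 3.1(ii) gives the bound $\beta\sqrt2/10>\beta/8$.

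(ii) Write $C'=C(\xi_t,v)$, $L=L_{\xi_t}$ and $c'=(-v,0)$. For $z\in A$ put $A_z=(A-z)\cap L$. This is a translate of $\Gamma_z\times[-1,1]^{k-2}\times\{0\}$, where $\Gamma_z=\Gamma\cap(\operatorname{pr}z+\xi_t^\perp)$. The section $\Gamma_z$ is a point, a segment parallel to $v$, or a region bounded by a parabolic arc and a chord orthogonal to $v$.

Let $z\in\operatorname{ReMin}(A\mid C')$. Separation in $L$ gives a nonzero $\zeta\in L$ that is nonpositive on $A_z$ and on $C'$. In particular, $\langle\operatorname{pr}\zeta,v\rangle>0$. If $c\in C'$ and $z-c\in A$, then $0$ and $-c$ both maximize $\zeta$ on $A_z$. Therefore $\operatorname{pr}z$ and $\operatorname{pr}(z-c)$ belong to $\Gamma_z[\operatorname{pr}\zeta]$, which is a point or the chord. It follows that $\langle c',c\rangle=0$, so $c=0$. Thus $z\in\operatorname{Min}(A\mid C')$.

Next define
$$g(z)=\max\{s\ge0:-sc'\in A_z+C'\}.$$
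Its zero set is $\operatorname{ReMin}(A\mid C')$, and (3.1) gives $|g(z)-g(z')|\le h(A_z,A_{z'})/\beta$. The nonempty sections of a compact convex set by parallel hyperplanes vary continuously [4, Theorem 2.4]. Hence $g$ is continuous and its zero set is compact.

Given $W$, there is $s_0>0$ such that $g\ge s_0$ on $A\setminus(\operatorname{Min}(A\mid C')+W)$. For $z$ in this set and $u\in L$ with $\|u\|\le\beta s_0$,
$$z+u=(z-g(z)c')+(g(z)c'+u)\in A+C'=\operatorname{Min}(A\mid C')+C'.\qquad\square$$

**Corollary 3.3.** *Let $1\le k\le m$. Every convex body in $\mathbb R^m$ is the limit of a sequence of polytopes faithful for all $k$-dimensional cones if and only if $k\in\{1,m\}$.*

In particular, countability cannot be dropped from Corollary 2.5.

Hausdorff approximation of a convex body within $\varepsilon$ requires only $O(\varepsilon^{-(m-1)/2})$ vertices [7]; see [9] for facets. No such estimate holds for relative Pareto efficient sets, even when they can be approximated uniformly in the cone.

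**Theorem 3.4.** *Let $N:(0,1]\to[1,\infty)$ be nonincreasing. There is a strictly convex body $B\subset\mathbb R^3$ such that $A=B\times[-1,1]^{m-3}$ has the following properties.*

(i) *For every $\varepsilon>0$, some polytope $P$ satisfies*
$$h(P,A)\le\varepsilon,\qquad E_{C'}(P,A)\le\varepsilon\tag{3.2}$$
*for all cones $C'$.*

(ii) *If $2\le\dim C\le m-1$ and $\varepsilon$ is sufficiently small, then every polytope satisfying (3.2) for all rotated copies $C'$ of $C$ has at least $N(\varepsilon)$ vertices.*

*Proof.* Let $\varphi$ be the even function with $\varphi(0)=0$ and
$$\varphi'(s)=\int_0^sN(\min\{r^2,1\})^{-2}\,dr\qquad(s\ge0).$$
It is strictly convex and superlinear, and $\varphi'(\sqrt\varepsilon)\le N(\varepsilon)^{-2}$ for $\varepsilon\le1$. The set
$$B=\{x:\|(x_1,x_2)\|+x_3+\varphi(x_3)\le1\}$$
is a strictly convex body. Write $B[\xi]=\{y(\xi)\}$ for $\xi\ne0$. The map $y$ is continuous.

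(i) As polytopes $Q$ tend to $B$, the faces $Q[\xi]$ tend to $\{y(\xi)\}$ uniformly on the unit sphere, by compactness. Thus, for $Q$ close to $B$, the polytope $P=Q\times[-1,1]^{m-3}$ satisfies $h(P[\zeta],A[\zeta])\le\varepsilon$ for all $\zeta\in\mathbb R^m$. Now apply Lemma 2.3.

(ii) Let $q$ be a vertex of $\operatorname{pr}P$, and let $\xi$ be a unit vector in the interior of its normal cone. Write $y(\xi)-q=sv+\tau\xi$, where $s\ge0$ and $v\perp\xi$ is a unit vector. Then $|\tau|\le\varepsilon$, and Lemma 3.1(i) gives
$$\|y(\xi)-q\|\le K_1\varepsilon,\qquad K_1=1+(K+1)/\beta.\tag{3.3}$$
By continuity this holds for every nonzero $\xi$ in the normal cone.

The convex sets $Z_q=\{p\in\mathbb R^2:q\in(\operatorname{pr}P)[(p,1)]\}$ cover the plane. The third coordinate $y_3(p,1)$ maximizes
$$s\mapsto\|p\|(1-s-\varphi(s))+s$$
on the interval $J=\{s:s+\varphi(s)\le1\}$. It is zero when $\|p\|=1$.

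Let two unit vectors in $Z_q$ make an angle $\theta\in[0,\pi]$, and let $p$ be their midpoint. By (3.3), $s=y_3(p,1)$ satisfies $|s|\le2K_1\varepsilon$. For small $\varepsilon$ we have $|s|\le\sqrt\varepsilon$ and $s\in\operatorname{int}J$. Hence $\|p\|(1+\varphi'(s))=1$, and
$$\theta^2/\pi^2\le1-\cos(\theta/2)=1-\|p\|\le\varphi'(\sqrt\varepsilon)\le N(\varepsilon)^{-2}.$$
So each $Z_q$ meets the unit circle within an arc of length $2\pi/N(\varepsilon)$. Therefore $\operatorname{pr}P$, and hence $P$, has at least $N(\varepsilon)$ vertices. □

## 4. Cones of codimension one and a characterization in dimension three

**Proposition 4.1.** *Let $A\subset\mathbb R^m$ be a convex body. A sequence of polytopes $P_n\to A$ is faithful for all cones of dimension $m-1$ if and only if $P_n[\xi]\to A[\xi]$ for every $\xi\ne0$.*

*Proof.* Let $\operatorname{span}C=\xi^\perp$, and let $A_n\to A$ be compact convex sets with $A_n[\pm\xi]\to A[\pm\xi]$. We claim that
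$$\operatorname{Limsup}\operatorname{ReMin}(A_n\mid C)\subset\operatorname{ReMin}(A\mid C).\tag{4.1}$$
Suppose that $z_n\in A_n$ tend to $z$ along a subsequence, and that $z-y\in\operatorname{ri}C$ for some $y\in A$. Choose $y_n\in A_n$ tending to $y$. If $y$ belongs to one of the disjoint faces $A[\pm\xi]$, choose $y_n$ in the corresponding face of $A_n$.

When $\langle\xi,y_n\rangle<\langle\xi,z_n\rangle$, we have $y\notin A[\xi]$. Move $y_n$ toward a point of $A_n[\xi]$ by the fraction
$$\frac{\langle\xi,z_n-y_n\rangle}{\sigma_{A_n}(\xi)-\langle\xi,y_n\rangle}$$
of the distance. This fraction lies in $[0,1]$ and tends to zero. Treat the opposite inequality in the same way, using $-\xi$. We obtain $y_n'\in A_n$ with $y_n'\to y$ and $z_n-y_n'\in\xi^\perp$. Eventually $z_n-y_n'\in\operatorname{ri}C$, which proves (4.1).

This gives sufficiency. With $A_n=A$, it also shows that $\operatorname{ReMin}(A\mid C)$ is closed.

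Conversely, suppose that $P_n[\xi]\not\to A[\xi]$. Along a subsequence, $P_n[\xi]$ converges to a compact convex set $F\subsetneq A[\xi]$. Take $y\in A[\xi]\setminus F$ and $\zeta$ with $\langle\zeta,y\rangle>\sigma_F(\zeta)$. Choose $x_n\in P_n[\xi][\zeta]$. We may assume that $x_n\to x\in F$. Let $C$ be generated by a small closed ball in $\xi^\perp$ centered at $x-y$, on which $\zeta$ is negative. Then $x_n\in\operatorname{Min}(P_n\mid C)$, but $x$ is outside the closed set $\operatorname{ReMin}(A\mid C)$. □

For a unit vector $u\in\mathbb R^3$, let $S_u$ be the unit circle of $u^\perp$. Let $\ell_u(F)$ be the largest length of a segment parallel to $u$ in a compact convex set $F$, where points count as segments. The function $\ell_u$ is monotone and upper semicontinuous. Consequently, $\xi\mapsto\ell_u(A[\xi])$ is upper semicontinuous.

**Lemma 4.2.** *Let $A\subset\mathbb R^3$ be a convex body and $\varepsilon>0$. Let $U$ and $Z$ be finite sets of unit vectors, no two members of $U$ being parallel. There is a polytope $P$ such that $h(P,A)\le\varepsilon$ and*
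$$h(P[\zeta],A[\zeta])\le\varepsilon\quad(\zeta\in Z),\qquad\ell_u(P[\xi])\ge\ell_u(A[\xi])-\varepsilon\quad(u\in U,\ \xi\in S_u).$$

*Proof.* Since $(A+\delta\mathbb B)[\xi]=A[\xi]+\delta\xi$ for unit $\xi$, we may assume that $A$ is smooth. By compactness, for each $r>0$ there is then $\kappa(r)>0$ such that, for unit vectors $\xi,\xi'$,
$$x\in A[\xi'],\quad\langle\xi,x\rangle\ge\sigma_A(\xi)-\kappa(r)\quad\Longrightarrow\quad\|\xi-\xi'\|<r.\tag{4.2}$$
Enlarge $Z$ so that it contains $S_u\cap S_{u'}$ for all distinct $u,u'\in U$.

*Raised faces.* For $\zeta\in Z$ choose a polytope $Q_\zeta\subset A[\zeta]$ with $h(Q_\zeta,A[\zeta])\le\varepsilon/2$. For each $u\in U\cap\zeta^\perp$, require it to contain a longest segment of $A[\zeta]$ parallel to $u$, and also the two segments $A[\zeta][\theta]$, $\theta=\pm\zeta\times u$.

Let $\xi=\zeta\cos\alpha+\theta\sin\alpha$ with $0<\alpha<\pi/2$. Then $Q_\zeta[\xi]=A[\zeta][\theta]$. For $x\in A[\xi]$ and $x'\in A[\zeta]$ we have $\langle\theta,x-x'\rangle\ge0$. Thus, as $\alpha\downarrow0$, points of $A[\xi]$ can accumulate only in $A[\zeta][\theta]$. It follows that, for some $r>0$,
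$$\ell_u(Q_\zeta[\xi])\ge\ell_u(A[\xi])-\varepsilon\quad\text{if }\zeta\in Z,\ u\in U,\ \xi\in S_u,\ \|\xi-\zeta\|<r.\tag{4.3}$$
Here we take $r$ so small that the condition is vacuous when $\zeta\notin S_u$, and smaller than the distances between points of $Z$.

Put $\eta=\min\{\varepsilon/2,\kappa(r)\}$ and $Q_\zeta'=Q_\zeta+\eta\zeta$. By (4.2), for unit $\xi$,
$$\sigma_{Q_\zeta'}(\xi)\ge\sigma_A(\xi)\quad\Longrightarrow\quad\|\xi-\zeta\|<r.\tag{4.4}$$
Let $O$ be the set of unit vectors $\xi$ such that $\sigma_{Q_\zeta'}(\xi)>\sigma_A(\xi)+\eta/2$ for some $\zeta\in Z$. It is an open neighborhood of $Z$ in the sphere. Hence there is $r'>0$ such that the distance from $S_u\setminus O$ to $S_{u'}$ is at least $r'$ whenever $u\ne u'$.

*Raised segments.* Choose $\tau>0$ with $\tau\operatorname{diam}A\le\min\{\eta/2,\kappa(r')\}$. For $u\in U$ and $\xi'\in S_u$, take a longest segment of $A[\xi']$ parallel to $u$. Let $J(u,\xi')$ be its translate by $\tau\ell_u(A[\xi'])\xi'$. The inequality
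$$\sigma_{J(u,\xi')}(\xi)>\sigma_A(\xi)+\tau\big(\ell_u(A[\xi])-\varepsilon\big)\tag{4.5}$$
holds for all $\xi$ in a neighborhood of $\xi'$ in $S_u$. For each $u$, select finitely many segments whose neighborhoods cover $S_u$.

Let $P$ be the convex hull of the selected segments, the sets $Q_\zeta'$, and a finite $\varepsilon$-net in $A$. Then $h(P,A)\le\varepsilon$. By (4.4) and the choice of $\tau$, we have $P[\zeta]=Q_\zeta'$ for $\zeta\in Z$, which gives the second assertion.

Finally, let $\xi\in S_u$ and $\ell=\ell_u(A[\xi])>\varepsilon$. By (4.5), $\sigma_P(\xi)>\sigma_A(\xi)+\tau(\ell-\varepsilon)$. So $\sigma_P(\xi)$ is attained on some $Q_\zeta'$ or some $J(u',\xi')$. In the first case, (4.4) and (4.3) give $\ell_u(P[\xi])\ge\ell-\varepsilon$. In the second case,
$$\sigma_P(\xi)\le\sigma_A(\xi)+\tau\ell_{u'}(A[\xi'])\le\sigma_A(\xi)+\eta/2.$$
Thus $\xi\notin O$, and $J(u',\xi')$ has length greater than $\ell-\varepsilon$. By (4.2), $\|\xi-\xi'\|<r'$, so $u'=u$. Since $\xi\perp u$, the whole segment lies in $P[\xi]$. □

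**Theorem 4.3.** *Let $A\subset\mathbb R^3$ be a convex body and $C$ a two-dimensional cone. The following are equivalent:*

(i) *some sequence of polytopes $P_n\to A$ is faithful for all two-dimensional cones;*

(ii) *some sequence of polytopes $P_n\to A$ is faithful for all rotated copies of $C$;*

(iii) *the exposed edges of $A$ have at most countably many directions.*

*Proof.* Clearly (i) implies (ii). Assume (ii), and let $U$ be the countable set of nonzero differences of vertices of the $P_n$. If $A[\xi]$ is an edge, Lemma 3.1(ii) shows that some $P_n[\xi]$ is not a singleton. Hence $\xi\perp u$ for some $u\in U$. Either $A[\xi]$ is parallel to $u$, or $\xi$ exposes an edge of the projection of $A$ onto $u^\perp$. A planar convex body has at most countably many edges, so (iii) follows.

Assume (iii). The two-dimensional faces of $A$ have disjoint nonempty interiors in the boundary of $A$, so there are at most countably many. Apply Lemma 4.2 with $\varepsilon=1/n$, letting $Z$ exhaust their unit normals and $U$ exhaust the directions of the exposed edges. We obtain $P_n\to A$ with $P_n[\xi]\to A[\xi]$ whenever $A[\xi]$ is two-dimensional. This convergence is automatic if $A[\xi]$ is a point. If $A[\xi]$ is an edge, every subsequential limit of $P_n[\xi]$ is a subsegment of full length. Proposition 4.1 now gives (i). □

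## 5. A counterexample to the countability criterion in dimension four

The obstruction in Theorem 4.3 is that countably many polytopes cannot follow uncountably many edge directions. In dimension four there is a further obstruction.

**Theorem 5.1.** *There is a convex body $A\subset\mathbb R^4$ with the following properties.*

(i) *All exposed edges of $A$ are parallel, and the affine hulls of its exposed faces are translates of countably many subspaces.*

(ii) *No sequence of polytopes $P_n\to A$ is faithful for all three-dimensional cones.*

*Proof.* We construct a Cantor set of normals exposing long faces, among which the normals of thin ellipses are dense.

*A Cantor set.* Let $T\subset\mathbb R^2$ consist of the points
$$(a,b)=\Big(\sum_{j\ge1}2\omega_j3^{-j},\ \sum_{j\ge2,\ j\text{ even}}\omega_j9^{-j-1}\Big),\qquad\omega_j\in\{0,1\}.$$
Considering the first digit at which two points differ, we get
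$$|b-b'|\le|a-a'|^2\qquad\text{for }(a,b),(a',b')\in T.\tag{5.1}$$
List without repetition, as $b_1,b_2,\dots$, the values of $b$ with only finitely many nonzero digits. Write $T_i=T\cap\{b=b_i\}=K_i\times\{b_i\}$. Each $T_i$ is perfect and nowhere dense in $T$, and $\bigcup_iT_i$ is dense in $T$.

Define $\gamma_i=0$ on $K_i$. On each bounded component $(r,s)$ of $\mathbb R\setminus K_i$ put
$$\gamma_i(a)=\frac{4(a-r)^2(s-a)^2}{(s-r)^2},$$
and on the unbounded components put $\gamma_i(a)=d(a,K_i)^2$. Then $\gamma_i$ has an $8$-Lipschitz derivative, and
$$d(a,K_i)^2\le\gamma_i(a)\le4d(a,K_i)^2.\tag{5.2}$$

*A convex function.* Let $\Psi$ be the support function of the intersection of the two discs of radius $\sqrt2$ centered at $(\pm1,-1)$. This set is strictly convex and lies in $[-1,1]\times[-2,0]$. The function $\Psi$ is nonnegative, is differentiable off the origin, vanishes on $\{(x,y):|x|\le y\}$, and satisfies $\Psi(x,0)=(\sqrt2-1)|x|$. Put
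$$G_i(a,b)=\Psi(b-b_i,\gamma_i(a)),\qquad G=\sum_{i\ge1}2^{-i}G_i.$$
By (5.1) and (5.2), every $G_i$ vanishes on $T$. The $G_i$ are locally Lipschitz, uniformly in $i$, and $G_i$ is differentiable off $T_i$. By dominated convergence, $G$ is differentiable off $\bigcup_iT_i$. At $(a,b)\in T_i$ all other summands have zero derivative, so
$$G(a+d_1,b+d_2)=\tau_i|d_2|+o(\|d\|),\qquad\tau_i=2^{-i}(\sqrt2-1).\tag{5.3}$$

For $p=(a,b,c)\in\mathbb R^3$ define
$$F(p)=\sqrt{c^2+G(a,b)^2},\qquad f(p)=F(p)+9\|p\|^2.$$
Each $G_i$ is a maximum of functions $\lambda(b-b_i)+\mu\gamma_i(a)$ with $|\mu|\le2$. Hence $G_i+8a^2$ and $G+8a^2$ are convex. Also, $F$ is the maximum of $\lambda c+\mu G$ over $\lambda^2+\mu^2\le1$, $\mu\ge0$. Therefore $F+8a^2$ is convex, and so is $f$.

If $F(p)>0$, then $f$ is differentiable at $p$, because $G^2$ is differentiable everywhere. If $F(p)=0$ and $(a,b)\notin\bigcup_iT_i$, then $F(p+d)=|d_3|+o(\|d\|)$, and
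$$\partial f(p)=18p+\{(0,0,q_3):|q_3|\le1\}.$$
If $p\in T_i\times\{0\}$, then (5.3) gives
$$\partial f(p)=18p+\{(0,q_2,q_3):q_2^2/\tau_i^2+q_3^2\le1\}.$$

*The body.* Since $f$ is finite and superlinear, its conjugate $f^*$ is finite and coercive. The exposed faces of $H=\operatorname{epi}f^*\subset\mathbb R^4$ are
$$H_p=\{(q,\langle p,q\rangle-f(p)):q\in\partial f(p)\},$$
with outer normals $\xi_p=(p,-1)$. Let $e_1,\dots,e_4$ be the standard basis. Each $H_p$ is a point, a segment parallel to $e_3$, or a filled ellipse parallel to $\operatorname{span}\{e_3,e_2+b_ie_4\}$ for some $i$.

Identify $T$ with $T\times\{0\}$. Choose $s_0$ larger than the fourth coordinates of all points of $\bigcup_{p\in T}H_p$, and put
$$A=H\cap\{x_4\le s_0\}.$$
This is a convex body, and $A[\xi_p]=H_p$ for $p\in T$. Its normal cones are sums of those of $H$ and of the half-space. Thus each exposed face other than $A[e_4]$ has the form $H_p\cap\{x_4\le s_0\}$ or $H_p\cap\{x_4=s_0\}$. Such a set is a point, a segment parallel to $e_3$, or a two-dimensional part of one of the ellipses. This proves (i).

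*Proof of* (ii). Suppose that such a sequence exists. By Proposition 4.1, $P_n[\xi_p]\to H_p$ for every $p\in T$. These faces $H_p$ have diameter at least $2$. Hence the closed sets
$$\{p\in T:\operatorname{diam}P_n[\xi_p]\ge1\text{ for all }n\ge N\},\qquad N=1,2,\dots,$$
cover $T$. By Baire's theorem, one of them contains a nonempty relatively open subset $O$ of $T$. Fix the corresponding $N$.

Choose $i$ with $T_i\cap O\ne\emptyset$. This intersection is uncountable. A vector with nonzero first coordinate is orthogonal to $\xi_p$ for at most one $p\in T_i$. Applying this to all differences of vertices of the $P_n$, we find $p\in T_i\cap O$ such that the first coordinate is constant on each face $P_n[\xi_p]$.

Since $T_i$ is nowhere dense in $T$, there are $p_j\in O\setminus T_i$ tending to $p$. We may assume that the second coordinates of $p_j-p$ have a common sign $\varsigma\in\{-1,1\}$. For fixed $n$ and all large $j$, because $P_n$ is a polytope,
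$$P_n[\xi_{p_j}]=P_n[\xi_p][\xi_{p_j}-\xi_p]=P_n[\xi_p][\varsigma e_2].$$
The last face therefore has diameter at least $1$ for every $n\ge N$. But $P_n[\xi_p]$ converges to the ellipse $H_p$, and $H_p[\varsigma e_2]$ is a single point. So these diameters tend to zero, a contradiction. □

*Remark* 5.2. For $m>4$, the exposed faces of $A\times[-1,1]^{m-4}$ again fall into countably many parallel classes. No sequence of polytopes converging to this body is faithful for all cones of dimension $m-1$. Otherwise Proposition 4.1, applied to the sequence and then to its projections onto $\mathbb R^4$, would contradict Theorem 5.1. We do not know an intrinsic characterization replacing Theorem 4.3 for $m\ge4$.
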